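\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{{\rm P}}
\newcommand{\EE}{{\rm E}}
\newcommand{\Real}{\operatorname{Re}}

\title{The exponential threshold between almost-everywhere and uniform bounded differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several extensions of McDiarmid's inequality bound the effect of changing one of $n$ independent variables only outside an event of probability $\delta$. We ask when such a bound forces a map to be Lipschitz, with a comparable constant, on a set of large probability. For real-valued functions on the cube, a polynomially small $\delta$ is known to suffice. The output of a learning algorithm, however, lies in a general metric space. We prove that for such maps the loss in the constant is bounded if and only if $\delta\le e^{-\Omega(n)}$. The main step is to delete an $e^{-D}$ fraction of the cube so that every remaining set of density $e^{-D}$ contains two points whose distance has been multiplied by $\Omega(\log(n/D))$. This gives the threshold at which almost-everywhere stable algorithms agree, with high probability, with uniformly stable ones, and the same threshold for random and pure differential privacy. It also gives permutations of the cube for which routing with constant stretch requires exponential congestion.
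\end{abstract}

\section{Introduction}
McDiarmid's inequality \cite{McD} and uniform stability \cite{BE} both require that replacing one sample point has a small effect on \emph{every} sample. Distribution-dependent versions require this only for typical samples \cite{Kutin,KN,Warnke,Combes}. Wu and Zhang \cite{WZ} arrange such conditions in a hierarchy. At its weak end is their $p$ difference-bounded condition, which compares only neighbouring points of a set of probability $p$.

Does this hierarchy collapse once a small set of samples is discarded? When it does, a typically stable map is a uniformly stable map altered on a rare event, and the uniform theory \cite{BE,FV,BKZ} can be applied to the latter. We determine how small the failure probability must be for this to happen with only a constant loss.

{\bf Main results.} Consider a map of $n$ independent variables into a metric space, whose differences are bounded except with probability $\delta$.

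$\blacksquare$ There are such maps on $\{0,1\}^n$ whose Lipschitz constant is at least of order $\log\bigl(n/\log(1/\delta)\bigr)$ on \emph{every} set of probability $2\delta$ or more (Theorem~1).

$\blacksquare$ Every such map, on any product space, is Lipschitz with constant $2+6n/\log(1/\delta)$ outside a set of probability $4n^3\sqrt\delta$ (Theorem~2).

The loss is therefore bounded exactly when $\delta$ is exponentially small in $n$ (Corollary~1). Even $\delta=\exp(-n/\log\log n)$ is too large.

{\bf Motivation.} Stability is a property of the whole hypothesis, measured in the supremum norm over test points. A result for real-valued functions discards a different set of samples for each test point, and these sets may cover the sample space. Kutin and Niyogi \cite{KN} assumed $\delta=e^{-\Omega(n)}$ in order to obtain exponential tail bounds. We show that the same condition marks the boundary beyond which their weak hypothesis stability cannot be reduced to uniform stability.

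{\bf Outline.} Section~2 reviews earlier work and Section~3 fixes notation. Section~4 gives two simple obstructions and states the assumptions. Section~5 proves the theorems. Section~6 applies them to learning and privacy, and Section~7 states what remains open.

\section{Related Work}
Kutin \cite{Kutin} and Warnke \cite{Warnke} combine a typical bound on the differences with a worst-case bound. Kontorovich \cite{Kont} assumes a global Lipschitz condition for an unbounded metric. Combes \cite{Combes} and Bobkov, Nayar and Tetali \cite{BNT} extend a function from a good set by McShane's formula \cite{McShane}. That step needs a Lipschitz bound for all pairs of points in the set, not only for neighbours. The two conditions are identified in \cite{Combes}. They do agree on the product sets used in the proofs of \cite{WZ}, and on monotone subsets of the cube \cite{BNT}, but not in general.

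The closest positive result comes from Lipschitz testing, introduced by Jha and Raskhodnikova \cite{JR}. Chakrabarty and Seshadhri \cite{CS} proved the following.
\begin{quote}
Any $f:\{0,1\}^n\to\mathbb R$ can be made $1$-Lipschitz by changing $O(v)$ values, where $v$ is the number of edges $xy$ with $|f(x)-f(y)|>1$.
\end{quote}
So a real-valued function on the cube loses nothing in its constant once a set of probability $O(n\delta)$ is discarded. Theorem~1 shows that this has no analogue for general metric spaces, even if we allow a constant loss and replace the factor $n$ by any factor $e^{o(n)}$.

Distances in a cube with \emph{random} faults were studied in \cite{HLN,AB}. Our faults are adversarial and far rarer. We know of no earlier example in which such rare faults distort every large set.

The proofs use some familiar ideas. Theorem~2 joins two points through a random intermediate point, as in the routing scheme of Valiant and Brebner \cite{VB}. Theorem~1 uses symmetric chains \cite{BTK}, and the principle behind expander codes \cite{SS} that a word far from the code violates many checks.

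\section{Notations and Definitions}
$\blacksquare$ Logarithms are natural and $[n]=\{1,\dots,n\}$.

$\blacksquare$ $X=(X_1,\dots,X_n)$ has independent coordinates and law $\PP$ on a product $\Omega$ of standard Borel spaces. $X^{(i)}$ is $X$ with its $i$th coordinate replaced by an independent copy.

$\blacksquare$ For $c_1,\dots,c_n\ge0$, put $d_c(x,y)=\sum_{i:x_i\ne y_i}c_i$.

$\blacksquare$ $F$ maps $\Omega$ into a metric space $(\mathcal M,\rho)$, where $\rho=\infty$ is allowed. We assume that $\rho(F(x),F(y))$ is a Borel function of $(x,y)$.

$\blacksquare$ On $\{0,1\}^n$ we take all $c_i=1$. We write $d$ for the Hamming distance and $\mu$ for the uniform measure. The \emph{weight} of a string is its number of ones.

{\bf Definition 1 (Lipschitz on a set)} $F$ is $\Lambda$-Lipschitz on $B$ if $\rho(F(x),F(y))\le\Lambda\,d_c(x,y)$ for all $x,y\in B$.

{\bf Definition 2 (Intrinsic distance)} For $A\subset\{0,1\}^n$ and $x\ne y$, let $d_A(x,y)$ be the length of a shortest path in the cube from $x$ to $y$ with all its vertices in $A$. It is $\infty$ if there is no such path. Put $d_A(x,x)=0$.

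We need three classical results.

{\bf McDiarmid's inequality \cite{McD}} If $f:\Omega\to\mathbb R$ is $1$-Lipschitz on $\Omega$, then $\PP(f-\EE f\ge t)\le\exp(-2t^2/\sum_ic_i^2)$ for $t\ge0$. For sums this is Hoeffding's inequality. If $B,B'\subset\{0,1\}^n$ are at distance at least $t$, then $f=d(\cdot,B)$ deviates from its mean by at least $t/2$, in one direction, throughout one of the two sets. Hence
\begin{equation}\label{sep}
\min\{\mu(B),\mu(B')\}\le\exp\bigl(-t^2/(2n)\bigr).
\end{equation}

{\bf Expanders (Margulis, Gabber and Galil; see \cite[Section 8]{HLW})} A set whose size is a perfect square carries eight permutations whose average has norm at most $5\sqrt2/8$ on functions of mean zero. Take all $\Delta=8^{20}$ products of twenty of them. They define a directed multigraph with edge set $E$ and all in- and out-degrees equal to $\Delta$. For complex numbers $z_v$ of modulus one and mean $\langle z\rangle$, it satisfies
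\begin{equation}\label{exp}
\Bigl|\frac1{|E|}\sum_{(u,v)\in E}z_uz_v-\langle z\rangle^2\Bigr|\le\frac1{10}.
\end{equation}

{\bf Symmetric chains \cite{BTK}} The cube $\{0,1\}^M$ can be partitioned into $\binom M{\lfloor M/2\rfloor}\le2^M/\sqrt M$ chains, in each of which an element is obtained from its predecessor by changing one $0$ to a $1$.

\section{Addressing the Limitations of Local Difference Bounds}
\subsection{Two obstructions}
{\bf Example 1} Let $n$ be even and let $A$ be the cube without its middle layer. Let $f=0$ on and below that layer, and $f=t$ above it. Then $f$ is constant along every edge of $A$. Yet on any set of probability $3/4$ its Lipschitz constant is at least $t/n$ for large $n$, and $t$ is arbitrary.

{\bf Example 2} Let $A$ be the cube without the $n$ neighbours of the origin. Let $f=t$ at the origin and $f=0$ elsewhere. Again $f$ is constant along every edge of $A$, while its Lipschitz constant on $A$ is arbitrarily large.

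{\bf Note 1} Example 2 shows that some points of $A$ must be discarded even when $\mu(A^c)$ is exponentially small. There it is enough to discard one point. Example 1 cannot be repaired by discarding a small set, but it needs $\mu(A^c)$ of order $n^{-1/2}$. We will construct an obstacle that is almost exponentially rare and cannot be repaired even by discarding nearly everything.

\subsection{Assumptions}
Neither assumption below includes a worst-case bound.

{\bf Assumption 1 ($p$ difference-bounded, after \cite{WZ})} There is a measurable set $A$ with $\PP(A)\ge1-\delta$ such that $\rho(F(x),F(y))\le c_i$ whenever $x,y\in A$ differ only in coordinate $i$.

{\bf Assumption 2 (Weakly difference-bounded, after \cite{Kutin,KN})} For each $i$, we have $\PP\bigl(\rho(F(X),F(X^{(i)}))>c_i\bigr)\le\delta$.

Assumption 1 implies Assumption 2 with $2\delta$ in place of $\delta$. Our lower bound holds under the stronger assumption and our upper bound under the weaker one.

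\section{The Threshold for Lipschitz Extension}
We first describe the obstacle informally. The set $A$ is cut out by tests on $L$ levels. A typical point selects nested sets of bits $V_0\supset V_1\supset\dots\supset V_L$, and has a partner that differs from it in about $r$ bits of $V_L$. On the way to the partner a test fails at most levels, unless the path compensates by flipping a further $\Omega(r)$ bits for each such level. Different levels need disjoint sets of bits, so these costs add up.

{\bf Construction.} Let $K=512$, and let $b$ be the least power of $4$ with $b-1\ge1600K\log K$. Like $\Delta$, these are absolute constants. The parameters are integers $L,T\ge1$ and a power $N$ of $4$. Put
\[
r=Nb^L,\qquad m_k=2b^{L-k}\ \ (k\in[L]),\qquad m=m_1,\qquad M=4m^2 .
\]
Each $m_k$ divides $m$.

\emph{Cells.} For each level $k\in[L]$, divide $[r]$ into $Nb^k$ intervals of length $m_k/2$, called cells. On these cells place a multigraph satisfying \eqref{exp}, with edge set $E_k$. Then
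\[
|E_k|=\Delta Nb^k,\qquad m_k|E_k|=2\Delta r .
\]
Every edge, including a loop, has two \emph{ends}. Number the ends at each cell from $1$ to $2\Delta$.

\emph{Blocks.} A block consists of $T$ strings of $M$ bits. There are two kinds.

$\blacksquare$ There is a \emph{main block} for every tuple $(p,a^1,\dots,a^L)$ with $p\in[r]$ and $a^k\in[K]^{2\Delta}$. At level $k$ it sits in the cell containing $p$, and it gives the $s$th end at that cell the label $a^k_s$.

$\blacksquare$ There is a \emph{private block} for every triple $(k,e,j)$ with $k\in[L]$, $e\in E_k$ and $j\in[K]$.

The number $J$ of blocks is at most $3K^{2\Delta L}r$. We work in the cube of dimension $n_0=JTM$.

\emph{Labellings.} A labelling is a sequence $\alpha=(\alpha_1,\dots,\alpha_L)$ of maps $\alpha_k:E_k\to[K]$. Write $\alpha_{<k}=(\alpha_1,\dots,\alpha_{k-1})$. A main block \emph{obeys} $\alpha_k$ if it gives every end at its level-$k$ cell the label that $\alpha_k$ gives to the edge of that end. Let $V_k=V_k(\alpha)$ be the set of bits in the main blocks that obey $\alpha_1,\dots,\alpha_k$. Thus $V_0$ contains all main blocks, and $V_L$ contains exactly one block for each $p\in[r]$.

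\emph{Counters and tests.} Fix a point $x$, a level $k$ and $\alpha_{<k}$. For $e\in E_k$ and $j\in[K]$, the counter $Y_{e,j}$ is the following sum modulo $m_k$: the weight of the private block $(k,e,j)$ plus, for each of the two ends of $e$, the total weight of the blocks in $V_{k-1}$ that give this end the label $j$. Put
\[
\Phi_k(x;\alpha_{<k})=\frac1{|E_k|}\sum_{e\in E_k}\sum_{j\in[K]}\cos\frac{2\pi Y_{e,j}}{m_k},
\]
\[
A=\bigl\{x:\ |\Phi_k(x;\alpha_{<k})|\le\tfrac1{10}\text{ for all }k\text{ and all }\alpha_{<k}\bigr\}.
\]
We will use the following consequence of the definitions twice.
\begin{quote}
$(*)$ At level $k$, a bit of $V_k$ is counted in $Y_{e,\alpha_k(e)}$ once for each end of $e$ at the cell of that bit. It is counted in no $Y_{e,j}$ with $j\ne\alpha_k(e)$.
\end{quote}

The next three lemmas show that $A$ is large, that typical points have nearby partners, and that $A$ keeps partners apart.

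{\bf Lemma 1} $\mu(A^c)\le e^{-2N}$.

{\bf Proof} Fix $k$ and $\alpha_{<k}$, and condition on the main blocks. Each counter has its own private block, so the $K|E_k|$ cosines are independent. By the characteristic function of the binomial distribution, the mean of each has absolute value at most
\[
\cos(\pi/m_k)^{TM}\le e^{-2\pi^2T}\le\frac1{20K}.
\]
Hence the conditional mean of $\Phi_k$ lies in $[-1/20,1/20]$. Hoeffding's inequality gives
\[
\mu\bigl(|\Phi_k(\cdot\,;\alpha_{<k})|>\tfrac1{10}\bigr)\le2\exp\Bigl(-\frac{|E_k|}{800K}\Bigr).
\]
The number of choices of $\alpha_{<k}$ is at most $K^{|E_k|/(b-1)}\le\exp(|E_k|/(1600K))$. Also $|E_k|/(1600K)\ge Nk\log K\ge6Nk$. Therefore $\mu(A^c)\le\sum_{k\ge1}2e^{-6Nk}\le e^{-2N}$. \qed

Each point $x$ determines a labelling $\alpha(x)$, level by level. Given $\alpha_{<k}$, let $\alpha_k(e)$ be the least $j$ that minimizes $\|Y_{e,j}/m_k\|$, where $\|\cdot\|$ is the distance to the nearest integer. Call level $k$ \emph{aligned} at $x$ if
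\[
\eta_k(x):=\frac1{|E_k|}\sum_{e\in E_k}2\pi\bigl\|Y_{e,\alpha_k(e)}/m_k\bigr\|\le\frac1{10}.
\]

{\bf Lemma 2} There are a set $\Omega_0$ with $\mu(\Omega_0)\ge\exp(-2^{1-T}J)$ and a permutation $\theta$ of $\Omega_0$ with the following properties.

(i) Passing from $x$ to $\theta x$ adds $1$ modulo $m$ to the weight of each block of $V_L(\alpha(x))$, and changes no other block.

(ii) At least half of the points $x\in\Omega_0$ are \emph{good}, meaning that $d(x,\theta x)\le8r$ and at least $L/2$ levels are aligned at $x$.

{\bf Proof} Cut each symmetric chain of $\{0,1\}^M$ into segments of $m$ consecutive elements, leaving fewer than $m$ elements over. The leftovers form a fraction at most $m/\sqrt M=1/2$ of all strings.

Call a value of a block \emph{movable} if at least one of its $T$ strings lies in a segment. Let $\sigma$ replace the first such string by its cyclic successor in that segment. Then $\sigma$ permutes the movable values and adds $1$ to the weight modulo $m$. Let $\Omega_0$ be the set where all blocks are movable, and let $\nu$ be the uniform measure on it. We have $\mu(\Omega_0)\ge(1-2^{-T})^J\ge\exp(-2^{1-T}J)$. Under $\nu$ the blocks are independent, and their weights are exactly uniform modulo $m$.

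Define $\theta x$ by applying $\sigma$ to the $r$ blocks of $V_L(\alpha(x))$. This gives (i). Consider the level-$k$ counters for $\alpha_{<k}(x)$. Each cell holds $m_k/2$ of the changed blocks. By $(*)$, the counter $Y_{e,\alpha_k(e)}$ increases by $m_k\equiv0$ and the other counters are untouched. Induction on $k$ gives $\alpha(\theta x)=\alpha(x)$. So $x$ can be recovered from $\theta x$, and $\theta$ is a permutation.

During $m$ successive applications of $\theta$, each of $r$ strings goes once round its segment, at a total cost of $2(m-1)$ flips. Since $\theta$ preserves $\nu$, it follows that $\EE_\nu\,d(x,\theta x)\le2r$. Thus $\nu(d(x,\theta x)>8r)\le1/4$.

Next, $\alpha_{<k}(x)$ does not depend on the private blocks of level $k$. Given all other blocks, the level-$k$ counters are therefore independent and uniform under $\nu$. A uniform residue $Y$ satisfies $\|Y/m_k\|\le t$ with probability at least $t$, for $0\le t\le1$. Hence
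\[
\EE_\nu\,\eta_k\le2\pi\int_0^1(1-t)^K\,dt\le\frac{2\pi}K .
\]
By Markov's inequality, a given level is unaligned with probability at most $20\pi/K$. By a second application, more than $L/2$ levels are unaligned with probability at most $40\pi/K<1/4$. This proves (ii). \qed

{\bf Lemma 3} Let $x$ be good. If $x',y'\in A$ satisfy $d(x',x)\le r/100$ and $d(y',\theta x)\le r/100$, then $d_A(x',y')\ge Lr/40$.

{\bf Proof} Keep $\alpha=\alpha(x)$ fixed throughout, and consider any path in $A$ from $x'$ to $y'$. Let $W_k$ consist of $V_{k-1}\setminus V_k$ and the private bits of level $k$. The sets $W_1,\dots,W_L$ are disjoint. It suffices to show that the path flips at least $r/20$ bits of $W_k$ for each aligned level $k$.

Fix such a level and write $\Phi=\Phi_k(\cdot\,;\alpha_{<k})$. This function depends only on the bits in $V_k\cup W_k$. A bit is counted at most $2\Delta$ times at level $k$, so one flip changes $\Phi$ by at most
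\begin{equation}\label{lip}
\frac{2\Delta\cdot2\pi}{m_k|E_k|}=\frac{2\pi}r .
\end{equation}
Since $x'\in A$, this gives $\Phi(x)\le0.1+2\pi/100<0.17$.

For a point $w$ and a level-$k$ cell $v$, let $s_v(w)$ be the weight of $w$ on the bits of $V_k$ that sit in $v$. Put
\[
z_v(w)=\exp\bigl(2\pi\mathrm i\,(s_v(w)-s_v(x))/m_k\bigr).
\]
Then $z_v(x)=1$ and, by Lemma 2(i), $z_v(\theta x)=-1$ for every $v$. There are $2r/m_k$ cells, so one flip changes the mean $\langle z\rangle$ by at most $\pi/r$. Thus $\Real\langle z\rangle$ is positive at $x'$ and negative at $y'$. Some point $w$ of the path therefore has $|\Real\langle z(w)\rangle|\le\pi/r$. At that point $\Real(\langle z(w)\rangle^2)\le(\pi/r)^2\le0.01$, and \eqref{exp} yields
\begin{equation}\label{mid}
\frac1{|E_k|}\sum_{(u,v)\in E_k}\Real\bigl(z_u(w)z_v(w)\bigr)\le0.11 .
\end{equation}

Let $w^*$ agree with $w$ on $V_k$ and with $x$ elsewhere. We compare $\Phi(w^*)$ with $\Phi(x)$. By $(*)$, only the terms with $j=\alpha_k(e)$ differ. For $e=(u,v)$, let $\varphi_e\in[-\pi,\pi]$ represent the angle $2\pi Y_{e,\alpha_k(e)}/m_k$ at $x$. The corresponding term at $x$ is $\cos\varphi_e\ge1-|\varphi_e|$. At $w^*$ it is
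\[
\Real\bigl(\exp(\mathrm i\varphi_e)z_u(w)z_v(w)\bigr)\le\Real\bigl(z_u(w)z_v(w)\bigr)+|\varphi_e| .
\]
The average of $|\varphi_e|$ is $\eta_k(x)\le0.1$. With \eqref{mid} we obtain
\[
\Phi(w^*)\le\Phi(x)+0.21-0.9<-0.52 .
\]
But $w\in A$, so $\Phi(w)\ge-0.1$. By \eqref{lip}, $w$ differs from $w^*$ in at least $0.42\,r/(2\pi)>0.06\,r$ bits of $W_k$. On $W_k$ the point $w^*$ equals $x$. Hence $w$ differs from $x'$ in at least $r/20$ bits of $W_k$, as required. \qed

{\bf Theorem 1} There are absolute constants $\gamma,C>0$ with the following property. Let $D\ge1$ and $n\ge CD$, and put $\Lambda=\gamma\log(n/D)$. Then there are a set $A\subset\{0,1\}^n$ with $\mu(A)\ge1-e^{-D}$ and a number $R\in[D,n/\Lambda]$ such that every $B\subset A$ with $\mu(B)\ge e^{-D}$ contains points $x,y$ with
\[
d(x,y)\le R\qquad\text{and}\qquad d_A(x,y)\ge\Lambda R .
\]
In particular, the identity map into $(\{0,1\}^n,\min\{d_A,n\})$ satisfies Assumption 1 with $\delta=e^{-D}$, and has Lipschitz constant at least $\Lambda$ on every set of probability at least $2\delta$.

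{\bf Proof} We first choose the parameters. There is an absolute constant $C_0\ge2$ with $JM\le C_0^LN$, so $n_0\le TC_0^LN$. Put
\[
H=\frac N{20000\,TC_0^L}.
\]
Since $r\ge N$, we have $H\le(r/100)^2/(2n_0)$. Take $T=C_1L$, where the absolute integer $C_1$ is so large that $2^T\ge80000\,TC_0^{2L}$ for all $L\ge1$. Then $2^{1-T}J\le H/2$, and so
\begin{equation}\label{om}
\mu(\Omega_0)\ge e^{-H/2}.
\end{equation}
Let $N$ be the least power of $4$ for which $H\ge5D$. Then
\[
n_0\le4\cdot10^5\,T^2C_0^{2L}D\le C^LD
\]
for an absolute constant $C\ge2$. Finally take $L=\lfloor\log(n/D)/\log C\rfloor\ge1$, so that $n_0\le n$. With $\gamma=1/(720\log C)$ we have $\Lambda\le L/360$. Put $R=9r$. Then $R\ge D$ and $\Lambda R\le Lr/40\le n$, because $n_0\ge Tr\ge Lr$.

Suppose first that $n=n_0$. Lemma 1 gives $\mu(A^c)\le e^{-D}$. Let $B\subset A$ have $\mu(B)\ge e^{-D}>e^{-H}$, and let $B'$ be the set of points at distance more than $r/100$ from $B$. By \eqref{sep}, $\mu(B')\le e^{-H}$. By \eqref{om}, $\nu(B')\le e^{-H/2}<1/8$.

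The map $\theta$ preserves $\nu$ and at least half of $\Omega_0$ is good. So there is a good $x$ such that neither $x$ nor $\theta x$ lies in $B'$. Choose $x',y'\in B$ within distance $r/100$ of $x$ and $\theta x$ respectively. Then $d(x',y')\le9r=R$, and Lemma 3 gives $d_A(x',y')\ge Lr/40\ge\Lambda R$.

If $n>n_0$, use $A\times\{0,1\}^{n-n_0}$. Some fixing of the added coordinates leaves a slice of $B$ of density at least $e^{-D}$, and we find the pair in that slice. Projection onto the first $n_0$ coordinates does not lengthen a path, so the bound on $d_A$ persists.

For the last assertion, a set of probability at least $2e^{-D}$ meets $A$ in probability at least $e^{-D}$. \qed

{\bf Theorem 2} Let $F$ satisfy Assumption 2 with $0<\delta<1$. There is a measurable set $B$ with $\PP(B)\ge1-4n^3\sqrt\delta$ on which $F$ is Lipschitz with constant
\[
2+\frac{6n}{\log(1/\delta)} .
\]

{\bf Proof} For $S\subset[n]$ and $x,w\in\Omega$, walk from $x$ by replacing $x_i$ with $w_i$ for $i\in S$, in increasing order. Say that the walk \emph{fails} if, for some $i$, the step in coordinate $i$ moves $F$ by more than $c_i$. If $x$ and $w$ are independent with law $\PP$, that step has the law of $(X,X^{(i)})$. The walk then fails with probability at most $n\delta$.

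For $\lambda\ge0$, let $S_\lambda$ contain each $i$ independently with probability $\tau_i$. Here $\tau_i=1$ if $c_i\le\lambda$, and $\tau_i=\lambda/c_i$ otherwise. Let $q_\lambda(x)$ be the probability, over $S_\lambda$ and an independent $w\sim\PP$, that the walk from $x$ fails. Put $u=\frac e2\log(1/\delta)$ and
\[
\mathcal G=\{jc_i/u:\ i,j\in[n]\},\qquad B=\{x:\ q_\lambda(x)<\sqrt\delta/4\text{ for all }\lambda\in\mathcal G\}.
\]
Since $\EE q_\lambda\le n\delta$ and $|\mathcal G|\le n^2$, Markov's inequality gives $\PP(B^c)\le4n^3\sqrt\delta$.

Let $x,y\in B$ differ on the nonempty set $I$ of coordinates, and put $t=d_c(x,y)$. Rounding $t$ up to a multiple of $\max_{i\in I}c_i$, we find $\lambda\in\mathcal G$ with $t/u\le\lambda\le2t/u$. If $t=0$, then $\lambda=0$ and $S_\lambda\supset I$ surely. Otherwise the inequality $\log a\le a/e$ gives
\[
\PP(S_\lambda\supset I)=\prod_{i\in I}\tau_i\ge\exp\Bigl(-\frac t{e\lambda}\Bigr)\ge\sqrt\delta .
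\]
Condition on $S_\lambda\supset I$. Each of the walks from $x$ and from $y$ now fails with probability less than $1/4$. Also $\sum_{i\in S_\lambda\setminus I}c_i$ has mean at most $n\lambda$, so it exceeds $2n\lambda$ with probability at most $1/2$.

Some choice of $(S_\lambda,w)$ avoids all three events. The two walks end at the same point, because $S_\lambda\supset I$. Therefore
\[
\rho(F(x),F(y))\le2(t+2n\lambda)\le\Bigl(2+\frac{8n}u\Bigr)t\le\Bigl(2+\frac{6n}{\log(1/\delta)}\Bigr)t ,
\]
which is the stated bound. \qed

{\bf Corollary 1} For a sequence $\delta_n\in(0,1)$, and for either one of Assumptions 1 and 2, the following are equivalent.

(a) $\limsup_n\delta_n^{1/n}<1$.

(b) There are $\Lambda<\infty$ and $\kappa>0$ such that, for large $n$, every map satisfying the assumption with $\delta_n$ is $\Lambda$-Lipschitz on a set of probability at least $1-e^{-\kappa n}$.

(c) There is $\Lambda<\infty$ such that, for large $n$, every such map is $\Lambda$-Lipschitz on a set of probability at least $1/n$.

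{\bf Proof} Theorem 2 shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, then $D_n=\log(2n/\delta_n)$ is $o(n)$ along a subsequence. The map of Theorem 1 with $D=D_n$ satisfies both assumptions with $\delta_n$. On every set of probability at least $1/n\ge2e^{-D_n}$, its Lipschitz constant is at least $\gamma\log(n/D_n)$, which is unbounded. \qed

{\bf Corollary 2} For $D\ge1$ and $n\ge CD$ there is a permutation $\theta$ of $\{0,1\}^n$ with the following property. If each $x$ is joined to $\theta x$ by a path of length at most $\gamma\log(n/D)\,d(x,\theta x)$, then some vertex lies on at least $e^D$ of the paths.

{\bf Proof} Use the parameters of Theorem 1. Extend $\theta$ by the identity outside $\Omega_0$ and on the added coordinates. By \eqref{om}, good points form a fraction at least $\frac12e^{-N/2}$ of the cube. Their paths have length at most $8\Lambda r<Lr/40$, so by Lemma 3 they all meet $A^c$. By Lemma 1, some vertex of $A^c$ lies on at least $\frac12e^{3N/2}\ge e^D$ of them. \qed

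{\bf Note 2} Every permutation of the cube can be routed with paths of length at most $2n$ and congestion polynomial in $n$ \cite{VB}. Corollary 2 shows that if each path must be within a fixed factor of a shortest path, the congestion can be $e^{\Omega(n)}$. This holds even when the permutation is known in advance.

{\bf Note 3} The geometry of the target matters. Suppose that $F$ maps the cube into a Hilbert space and satisfies Assumption 2. Take a maximal family of disjoint pairs with $\|F(x)-F(y)\|>t\,d(x,y)$. For a standard Gaussian vector $g$ in the span of the image, the function $\langle g,F\rangle/t$ violates the $1$-Lipschitz condition on each pair with probability at least $0.3$. It violates an expected fraction at most $2\delta+2e^{-t^2/2}$ of the edges. By the result of \cite{CS} quoted in Section 2, the pairs cover a set of probability $O(n\delta+ne^{-t^2/2})$. Off this set $F$ is $t$-Lipschitz. So for $\delta=n^{-2}$ a Hilbert space loses only $O(\sqrt{\log n})$, whereas the map of Theorem 1 loses $\Omega(\log n)$.

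\section{Applications to Learning and Privacy}
Let an algorithm return the hypothesis $h_S$ on an i.i.d.\ sample $S$ of size $n$, and let $Q(h,z)\ge0$ be a Borel loss. The \emph{loss profile} of the algorithm is $F(S)=Q(h_S,\cdot)$, with $\rho$ the supremum distance. Take all $c_i=\beta$. Uniform $\beta$-stability \cite{BE} says that $F$ is $1$-Lipschitz everywhere. Weak $(\beta,\delta)$-hypothesis stability \cite{KN} is Assumption 2.

{\bf Example 3 (Exponentially small failure)} Suppose that the algorithm is weakly $(\beta,e^{-\kappa n})$-hypothesis stable. Let $B$ be the set of Theorem 2, which is nonempty for large $n$. Apply McShane's formula at every test point:
\[
G(S)(z)=\inf_{S'\in B}\bigl\{Q(h_{S'},z)+(2+6/\kappa)\,d_c(S,S')\bigr\}.
\]
The profile $G$ is universally measurable and uniformly $(2+6/\kappa)\beta$-stable. With probability at least $1-4n^3e^{-\kappa n/2}$ it equals $F$ at all test points at once. On that event the two profiles have the same training error and the same risk. No bound on the loss is needed.

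{\bf Example 4 (Subexponentially small failure)} Let $D\ge1$ be an integer, let $n/D$ exceed a large absolute constant, and let $0<\beta\le1/n$. We construct a deterministic, symmetric, weakly $(\beta,e^{-D})$-hypothesis stable algorithm with absolute loss in $[0,1]$. Its profile $F$ has the following property, for some $\Lambda=\Omega(\log(n/D))$. Every uniformly $(\Lambda\beta/4)$-stable profile $G$ satisfies
\begin{equation}\label{far}
\PP\bigl(\|F(S)-G(S)\|_\infty<\beta\Lambda D/8\bigr)<e^{-D}.
\end{equation}

Put $q=\lceil\sqrt{nD}\rceil$. Take $A$, $\Lambda$ and $R$ from Theorem 1 in dimension $q$, with $5D$ in place of $D$. An input is a uniform triple $(j,s,w)\in[q]\times\{0,1\}\times\{0,1\}^q$, and its output is $0$. Call $j$ its key. Let $\xi(S)\in\{0,1\}^q$ record, for each key, the parity of the bits $s$ that occur with that key. Define
\[
h_S(j,s,w)=\tfrac\beta2\min\{d_A(\xi(S),w),\,q\}.
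\]

We first check weak stability. Let $U$ be the event that fewer than $D$ keys are unused. Then
\[
\PP(U^c)\le\binom qD\Bigl(1-\frac Dq\Bigr)^n\le\Bigl(\frac{eq}D\,e^{-n/q}\Bigr)^D\le e^{-4D}.
\]
Given keys in $U$, the point $\xi(S)$ is uniform on a subcube of codimension less than $D$. Hence $\PP(\xi(S)\notin A)\le e^{-4D}+2^De^{-5D}\le2e^{-4D}$.

Replace an example by deleting it and then inserting a new one. Each of these steps changes at most one bit of $\xi$. The intermediate point has the law of $\xi(S)$ given that the deleted example has $s=0$. So all three points lie in $A$ except with probability $8e^{-4D}\le e^{-D}$. When they do, $h_S$ moves by at most $\beta$.

Now suppose that \eqref{far} fails. Intersect its event with $U$ and with $\{\xi(S)\in A\}$. The result has probability at least $e^{-D}-3e^{-4D}\ge e^{-2D}$. Fix all keys, all $w$'s, and all bits $s$ except the first for each used key, in such a way that the conditional probability is still at least $e^{-2D}$.

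The map $\xi$ is an isometry from the remaining bits onto a subcube of codimension less than $D$. The image of our event is thus a subset of $A$ of measure at least $2^{-D}e^{-2D}\ge e^{-5D}$. Theorem 1 provides samples $S,S'$ in the event that differ in at most $R$ examples and have $d_A(\xi(S),\xi(S'))\ge\Lambda R$. Evaluating at $w=\xi(S)$, we get
\[
\frac{\beta\Lambda R}2\le\|F(S)-F(S')\|_\infty<\frac{\beta\Lambda R}4+\frac{\beta\Lambda D}4 .
\]
This contradicts $R\ge D$.

{\bf Example 5 (Privacy)} Let $F(x)$ be the output law of a randomized algorithm, and let $\rho(P,P')=\sup_E|\log(P(E)/P'(E))|$. Take all $c_i=\varepsilon$. Pure $\varepsilon$-differential privacy says that $F$ is $1$-Lipschitz everywhere, and Assumption 2 is random differential privacy \cite{HRW}.

By \cite{BCSZ}, an algorithm that is $\Lambda$-Lipschitz for $\rho$ on a set extends to one that is $2\Lambda$-Lipschitz everywhere. So if $\delta=e^{-\kappa n}$, Theorem 2 gives a purely $(4+12/\kappa)\varepsilon$-private algorithm with the same output law on all but an exponentially small fraction of samples.

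In the other direction, take $A$ and $\Lambda$ from Theorem 1 and put $d'=\min\{d_A,n\}$. On input $x$, output $w\in\{0,1\}^n$ with probability $P_x(w)\propto\exp(-\varepsilon d'(x,w)/2)$. The triangle inequality gives $\rho(P_x,P_y)\le\varepsilon d'(x,y)$, so Assumption 1 holds with $\delta=e^{-D}$. Moreover
\[
2\rho(P_x,P_y)\ge\log\frac{P_x(x)P_y(y)}{P_y(x)P_x(y)}=\varepsilon d'(x,y).
\]
Any purely private algorithm that agrees with this one on a set of probability $2e^{-D}$ therefore has privacy parameter at least $\Lambda\varepsilon/2$.

{\bf Note 4} Example 4 does not say that weakly stable algorithms generalize badly. It says that, when the failure probability is subexponential, they cannot in general be analysed by replacing them with uniformly stable algorithms of comparable stability.

\section{Conclusion}
For maps into general metric spaces, typical bounded differences become uniform ones on a large set, with a constant loss, exactly when the failure probability is exponentially small. The same threshold governs hypothesis stability and random differential privacy.

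We have not determined how fast the loss grows beyond the threshold. For $\delta=e^{-D}$ with $8\log n\le D\le n/C$, our bounds place it between constant multiples of $\log(n/D)$ and $n/D$. We also do not know whether a constant loss is possible for Hilbert spaces when $\delta$ is polynomially small.

\end{document}
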